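# Low redundancy makes winner-take-all codes of any size nearly symbolic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A layer of winner-take-all (WTA) heads can turn entangled inputs into a symbolic code of their categorical latent factors. Gutheil, Hitzginger and Legenstein proved this for multi-task learning when the heads match the factors exactly, all tasks are solved without error, and there are at least as many tasks as categories in total. In this article, we remove all three assumptions. For any number of heads, any widths and any readout weights, we prove that each factor can be decoded from a single head, with error probabilities that sum to $O(\epsilon+\tau\log(e+l'/\tau))$. Here $\epsilon$ is the squared logit error, $\tau$ is the total correlation of the heads, and $l'$ is the number of neurons. The constant depends only on a restricted condition number of the tasks, and both terms have the optimal order. For $m$ factors with $q$ categories, order $m\log q$ Gaussian tasks suffice, in place of $mq$, and this is optimal too. If there is no prediction error, one generic task is enough.

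## 1 Introduction

Competition between neurons is a simple way to obtain discrete variables from continuous activity. Cortical circuits implement it through inhibition, and artificial networks through winner-take-all (WTA) and softmax units. It is natural to ask when the resulting variables agree with the categorical factors that generated the data.

Gutheil, Hitzginger and Legenstein [1] gave an answer for multi-task learning. They consider $m$ latent factors with $q$ categories each and a bottleneck of $m$ WTA heads with $q$ neurons each. If a linear readout solves a family of linear tasks of rank $mq$ exactly, then the bottleneck reproduces the factors up to relabeling. Their proof needs every possible codeword to occur. It therefore says nothing about a network with one extra neuron or with a small error. Their simulations suggest that the effect extends to wider heads, and they ask under which conditions it does.

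In this article, we show that low redundancy between the heads is such a condition. Our main result is an inequality that holds for every WTA bottleneck. It bounds the distance from a symbolic representation by the task error and the total correlation of the heads. The theorem of [1] follows from the case where both vanish. The bound does not deteriorate with the number of factors: if the number of neurons per factor is bounded, then small error and redundancy per factor give small decoding error per factor.

We then show by explicit examples that the bound and the number of tasks have the right order, and that the redundancy term cannot be dropped even for a single spare neuron.

## 2 Related work

**Disentanglement from tasks.** Multi-task learning recovers continuous factors up to linear maps [2, 3]. Alignment with individual neurons has been derived from nonnegativity and energy constraints [4, 5]. Zhou and Klindt [5] also use compressed sensing to recover sparse latents from the representation of an optimal classifier. For WTA bottlenecks, we know of no guarantee of this kind beyond [1].

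**Disentanglement from independence.** Total correlation is the classical objective of independent component analysis [6] and a common penalty in representation learning [7, 8]. On its own, it does not identify nonlinearly mixed factors [9]. Our theorem shows that it does so, stably, for categorical factors when it is combined with linear tasks.

**Nearly additive functions.** The Friedgut–Kalai–Naor (FKN) theorem [10] states that a nearly linear Boolean function nearly depends on one bit. It has been extended to general independent variables [11, 12]. Our Lemma 3 is a simplex-valued variant, and its reduction to two groups of variables follows that literature. Aaronson and Nguyen [13] describe linear maps that send an inverse-polynomial fraction of the hypercube exactly into the hypercube, up to low-rank corrections. Low-rank corrections appear in our proof as well. Our codes, however, may occupy an exponentially small fraction of an arbitrary product alphabet, and the fit is approximate. We also use Marton's sequential coupling [14], symmetrization by a second sample as in [15], a stopping argument in the style of Hoffmann-Jørgensen [16], and the sorting argument of compressed sensing [17].

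## 3 Problem formulation

We use the model of [1], but leave the bottleneck unrestricted. Logarithms are natural, $H$ is entropy, and $|\cdot|$ is the Euclidean norm or the size of a set. The letters $C,c$ denote positive absolute constants that may change between occurrences.

**Latent features:** The factors $Z_i\in\{1,\dots,l_i\}$, $i=1,\dots,m$, are independent, and every category has probability in $(0,0.9]$. Their one-hot vectors $\mathbf z^{(i)}$ are stacked into $\mathbf z\in\{0,1\}^l$, where $l=\sum_i l_i$. The set of possible values of $\mathbf z$ is $\mathcal Z$.

**WTA encoder:** The bottleneck has $r$ heads of widths $k_1,\dots,k_r$, with winners $\hat Z_j\in\{1,\dots,k_j\}$. Their one-hot vectors are stacked into $\hat{\mathbf z}\in\{0,1\}^{l'}$, where $l'=\sum_jk_j$. We allow any joint distribution of $\hat{\mathbf z}$ with $\mathbf z$. This covers nonlinear observations, confounding factors and sampling noise.

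**Linear tasks and readout layer:** The posteriors of $n$ binary tasks are $\sigma(W\mathbf z)$, where $W\in\mathbb R^{n\times l}$ and $\sigma$ is the logistic function. The network predicts $\sigma(W_{\rm out}\hat{\mathbf z})$. Its error is
$$\epsilon=\mathbb E\,|W\mathbf z-W_{\rm out}\hat{\mathbf z}|^2 .$$
A bias can be absorbed into the weights of one head. If all true and predicted logits lie in $[-b,b]$, then $\epsilon$ is at most $2/\sigma'(b)$ times the excess cross-entropy summed over tasks, by Taylor's theorem.

**Task diversity:** We call $W$ *$\kappa$-conditioned* if
$$|x|\le|Wx|\le\kappa|x|\quad\text{for all $x$ with at most $K\kappa^2m$ nonzero entries,}\tag{1}$$
where $K$ is the absolute constant of Theorem 1. After rescaling $W$ and $W_{\rm out}$ by a common factor, any $W$ of rank $l$ satisfies (1) with $\kappa$ its condition number. However, (1) is a restricted isometry condition and can hold with $n\ll l$.

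**Redundancy:** The total correlation of the heads is
$$\tau=\sum_{j=1}^rH(\hat Z_j)-H(\hat Z_1,\dots,\hat Z_r).$$
It is the Kullback–Leibler divergence of their joint law from the product of their marginals. We write $\omega(t)=t\log(e+l'/t)$ and $\omega(0)=0$. This function is increasing.

**Symbolic representations:** In [1], a code is *symbolic* if the indicator of each category is the logical OR of a set of neurons. We measure the failure of this property by
$$\mathcal E=\sum_{i=1}^m\ \min_{j,\phi}\ \Pr\big(\phi(\hat Z_j)\ne Z_i\big),$$
where $\phi$ assigns a category to each neuron of head $j$. The ORs over the optimal sets $\phi^{-1}(a)$ misreport $2\mathcal E$ entries of $\mathbf z$ on average. In particular, $\mathcal E=0$ implies that the code is symbolic and that each factor is held by one head. A *structured permutation* is the special case where heads correspond bijectively to factors and neurons to categories.

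## 4 Theoretical Results

Suppose first that $\epsilon=\tau=0$ and that $W$ has rank $l$. Then every entry of $\mathbf z$ is a sum of independent terms, one per head. Two nonconstant terms would produce at least three values, so only one term varies.

For $\tau>0$, this argument meets two obstacles. Treating the factors separately pays for the dependence between heads $m$ times. Moreover, the readout may have huge weights that cancel on the codewords in use, so independent heads could produce entirely different outputs. Our main result, proved in Appendix A.2, overcomes both.

**Theorem 1.** *There are absolute constants $K,C$ such that, for every $\kappa$-conditioned task matrix, every WTA bottleneck and every readout,*
$$\mathcal E\le C\left(\epsilon+\kappa^2\,\tau\log\Big(e+\frac{l'}{\tau}\Big)\right).\tag{2}$$

Thus a redundancy penalty can replace knowledge of the latent structure. If $r\ge m$ and $k_i\ge l_i$ for $i\le m$, some code has $\epsilon=\tau=0$. Every code minimizing $\epsilon+\tau$ is then symbolic, however large the bottleneck is, and (2) controls all approximate minimizers.

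Even without a penalty, the size of the bottleneck limits its redundancy. The next two results are proved in Appendix A.3.

**Corollary 1.** *Let the factors be uniform and let $W$ be $\kappa$-conditioned. Then (2) holds with $\tau$ replaced by*
$$\sum_j\log k_j-\sum_i\log l_i+5\epsilon\log(e+l/\epsilon).$$
*If $r=m$ and all $k_j=l_i=q$, there is a structured permutation of $\mathbf z$ from which $\hat{\mathbf z}$ differs in an expected fraction of at most*
$$C\kappa^2\,\bar\epsilon\,\log^2(e+q/\bar\epsilon)$$
*of the heads, where $\bar\epsilon=\epsilon/m$. At $\epsilon=0$, the expressions are read as limits.*

For exact solutions, hardly any task diversity is needed.

**Corollary 2.** *There is a Lebesgue null set $\mathcal N\subset\mathbb R^l$, depending only on $l_1,\dots,l_m$, with the following property. Suppose $\epsilon=0$, and either $W$ has rank $l$ or one of its rows lies outside $\mathcal N$. Then $\mathcal E\le C\omega(\tau)$. If moreover the widths are a rearrangement of $l_1,\dots,l_m$, then $\hat{\mathbf z}$ is a structured permutation of $\mathbf z$.*

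Taking $W=I$ and equal $l_i$ in the last statement gives Theorem 1 of [1].

## 5 Examples

### 5.1 One spare neuron destroys exact recovery

Take two factors with $q\ge2$ categories, and heads of widths $q$ and $q+1$. Call the extra neuron $*$. Encode every pair $(Z_1,Z_2)$ as itself, except that $(2,1)$ is encoded as $(1,*)$. Let ordinary neurons output their own category, and let $*$ output $(\mathbf e_2-\mathbf e_1;\mathbf e_1)$, where $\mathbf e_c$ is a standard basis vector. The outputs sum to $\mathbf z$, so all linear tasks can be solved exactly.

Both neurons active for the input $(1,2)$ are also active for some input with $Z_1=2$. Hence the category $Z_1=1$ is not an OR of neurons.

### 5.2 Both terms of the bound have the optimal order

Let $W=I$ and let the factors be uniform bits. If $t$ bits are not encoded and each other bit has its own head, the best readout gives $\tau=0$ and $\mathcal E=\epsilon=t/2$.

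For the second term, divide $2s+1$ bits into a switch $S$ and two strings $A,B$ of length $s$. Two heads hold $(S,A)$ and $(S,B)$ when $S=0$, and they exchange the strings when $S=1$. Each neuron determines which string it holds, so $\epsilon=0$ is attainable. The heads share only $S$, and either head guesses each bit of $A$ or $B$ with optimal error $1/4$. With $t$ independent copies,
$$\tau=t\log2,\qquad l'=t\,2^{s+2},\qquad \mathcal E=ts/2\ge c\,\omega(\tau).$$
So the logarithm in (2) is necessary.

### 5.3 Number of tasks

Let all factors be uniform on $q$ categories. The rank condition of [1] requires $mq$ tasks. For independent standard Gaussian task weights, $n\ge Cm\log q$ tasks give (1) with $\kappa=2$ after rescaling, with probability at least $1-2e^{-cn}$. For the Dirichlet tasks simulated in [1], $n\ge Cm\log^2q$ tasks give (2) with $\kappa=2$, with probability at least $1-Ce^{-c\sqrt m}$. In both cases, the rescaled $\epsilon$ is a constant times the mean squared logit error per task.

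No choice of tasks improves on the order $m\log q$.

**Proposition 1.** *Let $0<t<1$, let the columns of $W$ have norm at most $2$, and let $n<t^2m\log(q)/102$. Then some code and readout have $\tau=0$, $\epsilon\le t^2m$ and $\mathcal E>m/4$.*

Appendix A.4 proves these statements.

## 6 Discussion

We have shown that WTA bottlenecks need neither the right size nor perfect training to be nearly symbolic. It suffices that the heads support the tasks and share little information. The second requirement refers only to the network's activity, not to the latent factors.

Our result concerns codes with small population error. It does not show that gradient descent finds them, and we report no simulations. The constants are large and have not been optimized. While Theorem 1 has the optimal order, we do not know whether the logarithms in Corollary 1 are needed.

## References

[1] J. Gutheil, S. Hitzginger, R. Legenstein. Winner-Take-All bottlenecks enforce disentangled symbolic representations in multi-task learning. arXiv:2605.22472, 2026.

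[2] W. J. Johnston, S. Fusi. Abstract representations emerge naturally in neural networks trained to perform multiple tasks. *Nature Communications*, 2023.

[3] P. Vafidis, A. Bhargava, A. Rangel. Disentangling representations through multi-task learning. *ICLR*, 2025.

[4] J. Whittington, W. Dorrell, S. Ganguli, T. Behrens. Disentanglement with biological constraints: a theory of functional cell types. *ICLR*, 2023.

[5] J. Zhou, D. Klindt. Complete or sparse: a tale of two identifiabilities. arXiv:2610.20851, 2026.

[6] P. Comon. Independent component analysis, a new concept? *Signal Processing*, 1994.

[7] H. Kim, A. Mnih. Disentangling by factorising. *ICML*, 2018.

[8] R. Chen, X. Li, R. Grosse, D. Duvenaud. Isolating sources of disentanglement in variational autoencoders. *NeurIPS*, 2018.

[9] F. Locatello et al. Challenging common assumptions in the unsupervised learning of disentangled representations. *ICML*, 2019.

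[10] E. Friedgut, G. Kalai, A. Naor. Boolean functions whose Fourier transform is concentrated on the first two levels. *Adv. Appl. Math.*, 2002.

[11] J. Jendrej, K. Oleszkiewicz, J. Wojtaszczyk. On some extensions of the FKN theorem. *Theory of Computing*, 2015.

[12] A. Rubinstein, M. Safra. Boolean functions whose Fourier transform is concentrated on pairwise disjoint subsets of the input. arXiv:1512.09045, 2015.

[13] S. Aaronson, H. Nguyen. Near invariance of the hypercube. arXiv:1409.7447, 2014.

[14] K. Marton. A measure concentration inequality for contracting Markov chains. *Geom. Funct. Anal.*, 1996.

[15] T. Steinke, L. Zakynthinou. Reasoning about generalization via conditional mutual information. *COLT*, 2020.

[16] J. Hoffmann-Jørgensen. Sums of independent Banach space valued random variables. *Studia Math.*, 1974.

[17] E. Candès, J. Romberg, T. Tao. Stable signal recovery from incomplete and inaccurate measurements. *Comm. Pure Appl. Math.*, 2006.

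[18] R. Baraniuk, M. Davenport, R. DeVore, M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constr. Approx.*, 2008.

[19] R. Adamczak, A. Litvak, A. Pajor, N. Tomczak-Jaegermann. Restricted isometry property of matrices with independent columns and neighborly polytopes by random sampling. *Constr. Approx.*, 2011. Numbering as in arXiv:0904.4723.

## A Technical appendices

### A.1 Notation and standard estimates

We write $\|Y\|^2=\mathbb E|Y|^2$, $|x|_1$ for the $\ell_1$ norm, and $\Pi_V$ for orthogonal projection onto $V$. In A.1–A.3, all random variables take finitely many values. We use the Gibbs variational inequality
$$\mathbb E_\mu f\le \mathrm{KL}(\mu\|p)+\log\mathbb E_pe^f.\tag{3}$$
Let $T$ be a random subset of an $N$-element set. Taking $p$ uniform and $f=-\Lambda|T|$ gives, for any $\Lambda\ge0$,
$$H(T)\le\Lambda\,\mathbb E|T|+Ne^{-\Lambda}.\tag{4}$$

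Call a vector $y$ *subgaussian* if $\mathbb Ee^{\langle\theta,y\rangle}\le e^{|\theta|^2/2}$ for all $\theta$. Then $\mathbb Ey=0$ and $\operatorname{Cov}(y)\preceq I$. For any random variable $T$ and any random subspace $U$, both possibly dependent on $y$,
$$\|\mathbb E[y\mid T]\|^2\le2H(T),\qquad\|\Pi_Uy\|^2\le4H(U)+2\,\mathbb E\dim U.\tag{5}$$
For the first bound, put $\theta=\mathbb E[y\mid T=t]$. Jensen's inequality gives $\Pr(T=t)e^{|\theta|^2}\le e^{|\theta|^2/2}$; take logarithms and average. For the second, fix $V$ and let $g$ be standard Gaussian on $V$. Then $\mathbb Ee^{|\Pi_Vy|^2/4}=\mathbb Ee^{\langle g,y\rangle/\sqrt2}\le2^{\dim V/2}$. Apply Jensen's inequality on $\{U=V\}$ in the same way.

### A.2 Proof of Theorem 1

We first prove three lemmas. Lemma 1 removes large readout weights, Lemma 2 replaces the heads by independent ones, and Lemma 3 treats one factor under independence.

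In Lemmas 1 and 2, $y$ is a subgaussian function of $\mathbf z$ and the $v_j$ are arbitrary vector-valued maps with
$$y=\sum_jv_j(\hat Z_j)+\zeta,\qquad\|\zeta\|^2\le\epsilon .$$
Put $\delta=\epsilon+\omega(\tau)$. For $\tau>0$, put $L=\log(e+l'/\tau)$ and $B^2=480L$. Note that $L\ge1$ and $l'e^{-L}\le\tau$.

**Lemma 1.** *Let $\tau>0$. There are a subspace $V$ and, in each head, a set of "light" neurons of positive probability such that*

1. *$|\Pi_{V^\perp}(v_j(a)-v_j(a'))|\le2B$ for all light neurons $a,a'$ of head $j$;*
2. *the set $T$ of winners that are not light satisfies $L(\dim V+\mathbb E|T|)\le C\delta$.*

*Proof.* Let $(\hat Z^*,y^*,\zeta^*)$ be an independent copy, and put $\Delta_j=v_j(\hat Z_j)-v_j(\hat Z_j^*)$. Start with $U_0=\{0\}$. If $\operatorname{dist}(\Delta_j,U_{j-1})>B$, select $j$ and set $U_j=U_{j-1}+\mathbb R\Delta_j$. Otherwise set $U_j=U_{j-1}$. Let $J$ be the selected set, $U=U_r$ and $s=\mathbb E|J|$. For $j\in J$, fix a unit vector $o_j\in U_j$ orthogonal to $U_{j-1}$. The objects $J,U_j,o_j$ depend only on the unordered pairs $\{\hat Z_j,\hat Z_j^*\}$.

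Let $N$ count the $j\in J$ with $|\langle o_j,\sum_i\Delta_i\rangle|>B$. Consider first the law $Q$ under which all $2r$ winners are independent, with the same marginals. Condition on the unordered pairs and on the order within all unselected pairs. The selected $\Delta_j$ then have independent fair signs. Reveal these in decreasing order of $j$.

The vector $o_j$ is orthogonal to all earlier selected $\Delta_i$, and $|\langle o_j,\Delta_j\rangle|>B$. So whether $j$ is counted is decided when its sign is revealed, and at least one of the two signs makes it count. Since $(1+e^{-1})/2\le e^{-1/3}$, we get $\mathbb E_Qe^{|J|/3-N}\le1$. The true law has divergence $2\tau$ from $Q$, so (3) gives
$$s\le3\,\mathbb EN+6\tau.$$

The $2|J|$ neurons in the selected pairs determine $U$. Hence $H(U)\le2sL+\tau$ by (4). Using $\sum_i\Delta_i=y-y^*-\zeta+\zeta^*$ and (5),
$$B^2\,\mathbb EN\le\Big\|\Pi_U\sum_i\Delta_i\Big\|^2\le8\big(4H(U)+2s+\epsilon\big)\le80sL+32\tau+8\epsilon.$$
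As $B^2=480L$, the last two displays imply $sL\le C\delta$.

For a subspace $V$, let $\pi_j(V)$ be the probability that $\operatorname{dist}(v_j(a)-v_j(a'),V)>B$ when $a,a'$ are independent draws from the law of $\hat Z_j$. Condition on the first $j-1$ ordered pairs, and apply (3) to minus the indicator that $j$ is selected. Summing with the chain rule for divergence gives
$$(1-e^{-1})\sum_j\mathbb E\,\pi_j(U_{j-1})\le s+2\tau.$$
Since $U\supseteq U_{j-1}$, some value $V$ of $U$ satisfies $\dim V+\sum_j\pi_j(V)\le3s+4\tau$. By averaging, each head has a neuron $a_j$ of positive probability with
$$\Pr\big(\operatorname{dist}(v_j(\hat Z_j)-v_j(a_j),V)>B\big)\le\pi_j(V).$$
Call $a$ light if $\operatorname{dist}(v_j(a)-v_j(a_j),V)\le B$. Both claims follow. ∎

**Lemma 2.** *There are random variables $X_j,X_j'\in\{1,\dots,k_j\}$ and maps $u_j$ with the following properties. Let $\mathcal F$ be generated by $(\mathbf z,\hat{\mathbf z},X)$, and put $y'=\sum_ju_j(X'_j)$.*

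1. *$X_j$ is a function of $\hat Z_j$ and of noise independent of $(\mathbf z,\hat{\mathbf z})$. The $X_j'$ are independent, and $X_j'$ has the law of $X_j$.*
2. *The variables $\alpha_j=\Pr(X_j'\ne X_j\mid\mathcal F)$ satisfy $\sum_j\mathbb E\alpha_j^2\le4\tau$.*
3. *$\|y-\mathbb E[y'\mid\mathcal F]\|^2+\|\mathbb E[y\mid X']-y'\|^2\le C\delta$.*

*Proof.* If $\tau=0$, take $X=X'=\hat Z$ and $u_j=v_j$. Otherwise, take $V$ and $T$ from Lemma 1.

**Step 1: Bounded weights.** Let $p_j$ be the law of $\hat Z_j$ conditioned on being light. Put $X_j=\hat Z_j$ if this winner is light, and otherwise draw $X_j$ afresh from $p_j$. Then $X_j$ has law $p_j$.

Let $\mathcal F_j$ be generated by $T,X_1,\dots,X_j$, and let $\mu_j$ be the law of $X_j$ given $\mathcal F_{j-1}$. If the heads were independent, $X$ would have law $\bigotimes_jp_j$ and be independent of $T$. Data processing and the chain rule therefore give
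$$\sum_j\mathbb E\,\mathrm{KL}(\mu_j\|p_j)\le\tau.\tag{6}$$

Let $\Sigma=\sum_j\operatorname{Cov}(\Pi_{V^\perp}v_j(X_j))$. Let $V'\subseteq V^\perp$ be spanned by its eigenvectors with eigenvalue above $B^2$. Define a symmetric contraction $M$ that vanishes on $V$, is the identity on $(V+V')^\perp$, and multiplies an eigenvector of eigenvalue $t>B^2$ by $B/\sqrt t$. For light $a$, put $u_j(a)=M(v_j(a)-\mathbb Ev_j(X_j))$. Then
$$\mathbb Eu_j(X_j)=0,\qquad|u_j|\le2B,\qquad\sum_j\operatorname{Cov}(u_j(X_j))\preceq B^2I,\tag{7}$$
and the last sum acts as $B^2I$ on $V'$. Moreover,
$$My=\sum_ju_j(X_j)+\varphi(T)+\zeta_1\tag{8}$$
for some function $\varphi$, where $\zeta_1=M\zeta-\sum_{j:\hat Z_j\text{ not light}}u_j(X_j)$. Given $T$, the terms of the last sum are independent and centered. So $\|\zeta_1\|^2\le2\epsilon+8B^2\mathbb E|T|\le C\delta$.

**Step 2: Coupling.** Given $\mathcal F$, draw the $X'_j$ independently as follows. Put $\alpha_j=(1-p_j(X_j)/\mu_j(X_j))_+$. Set $X_j'=X_j$ with probability $1-\alpha_j$. Otherwise draw $X'_j$ from the normalization of $(p_j-\mu_j)_+$, in which case $X'_j\ne X_j$.

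Let $\mathcal G_j$ be generated by $\mathcal F_j$ and $X'_1,\dots,X'_j$. The rule for $X'_j$ is $\mathcal F_j$-measurable, so $X_j$ still has law $\mu_j$ given $\mathcal G_{j-1}$. Thus $(X_j,X'_j)$ is conditionally a maximal coupling of $\mu_j$ and $p_j$. In particular, $X'_j$ has law $p_j$ and is independent of $\mathcal G_{j-1}$. This proves claim 1.

Put $\beta_j=\Pr(X_j\ne X'_j\mid\mathcal G_{j-1},X'_j)=(1-\mu_j(X'_j)/p_j(X'_j))_+$. Then
$$\mathbb E[\alpha_j^2+\beta_j^2\mid\mathcal G_{j-1}]=\sum_a\frac{(\mu_j(a)-p_j(a))^2}{\max(\mu_j(a),p_j(a))}\le4\sum_a\Big(\sqrt{\mu_j(a)}-\sqrt{p_j(a)}\Big)^2\le4\,\mathrm{KL}(\mu_j\|p_j).$$
With (6), this proves claim 2.

Define
$$\xi_j=u_j(X_j)-u_j(X'_j),\qquad d_j=\mathbb E[\xi_j\mid\mathcal G_{j-1}]=\sum_a\mu_j(a)u_j(a),$$
and let $d=\sum_jd_j$ and $R=\sum_j(\xi_j-d_j)$.

The variable $\mathbb E[\xi_j\mid\mathcal F]$ is $\mathcal F_j$-measurable, has length at most $4B\alpha_j$, and has mean $d_j$ given $\mathcal F_{j-1}$. So $\mathbb E[R\mid\mathcal F]$ is a sum of orthogonal terms of norm at most $4B\|\alpha_j\|$.

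Next, $X'_{j+1},\dots,X'_r$ are jointly independent of $\mathcal G_j$. Hence $\mathbb E[\xi_j-d_j\mid X']=\mathbb E[\xi_j-d_j\mid X'_1,\dots,X'_j]$. These terms are martingale differences. Each has norm at most $\|\mathbb E[\xi_j\mid\mathcal G_{j-1},X'_j]\|\le4B\|\beta_j\|$. Together,
$$\|\mathbb E[R\mid\mathcal F]\|^2+\|\mathbb E[R\mid X']\|^2\le64B^2\tau\le C\delta.\tag{9}$$

Put $S_j=\mathbb E[u_j(X_j')\mid\mathcal F]$ and $S=\sum_jS_j=\mathbb E[y'\mid\mathcal F]$. The $S_j$ are martingale differences for $(\mathcal F_j)$. They satisfy $|S_j|\le2B$, and by Jensen's inequality their conditional covariances are at most $\operatorname{Cov}(u_j(X_j))$. By definition, and then by conditioning on $\mathcal F$,
$$\sum_ju_j(X_j)=y'+d+R=S+d+\mathbb E[R\mid\mathcal F].\tag{10}$$

**Step 3: The vector $w=My-S$ satisfies $\|w\|^2\le C\delta$.** Since $\mathbb E[S\mid T]=0$, (4), (5) and Lemma 1 give $\|\mathbb E[w\mid T]\|^2\le2H(T)\le C\delta$. It remains to bound $w_0=w-\mathbb E[w\mid T]$. This vector is orthogonal to $\varphi(T)$, so (8)–(10) give
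$$\|w_0\|^2\le\mathbb E\langle w_0,d\rangle+C\sqrt\delta\,\|w_0\|.\tag{11}$$

Let $\psi(t)=e^t-1-t$ and $\lambda\ge8B^2$. For each outcome, apply (3) to $\mu_j$, $p_j$ and the function $a\mapsto\langle w_0,u_j(a)\rangle/\lambda$. Using (6), the centering in (7) and $\log x\le x-1$, we obtain
$$\mathbb E\langle w_0,d\rangle\le\lambda\tau+\lambda\sum_{j,a}p_j(a)\,\mathbb E\,\psi\big(\langle w_0,u_j(a)\rangle/\lambda\big).\tag{12}$$
We claim that for every fixed $u$ with $|u|\le2B$, the variable $g=\langle w_0,u\rangle/\lambda$ satisfies
$$\mathbb E\psi(g)\le C_1(\mathbb Eg^2+e^{-L}),\tag{13}$$
where $C_1$ is absolute and, in particular, independent of $\lambda$.

Write $g=f-b$ with $f=\langle y-\mathbb E[y\mid T],Mu\rangle/\lambda$ and $b=\langle S,u\rangle/\lambda$. The Cauchy–Schwarz and Jensen inequalities give $\mathbb Ee^{tf}\le e^{t^2/(8B^2)}$ for all $t$. Hence $\Pr(|f|>1)\le2e^{-2B^2}$.

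The partial sums $b_j$ of $b$ form a martingale. Its increments are at most $1/2$ in absolute value, and by (7) their conditional variances have deterministic bounds that sum to at most $1/16$. Use $e^x\le1+x+x^2$ for $|x|\le1$, and Chebyshev's inequality. For every $j\ge0$, they give
$$\mathbb E[e^{2|b-b_j|}\mid\mathcal F_j]\le3,\qquad\Pr(|b-b_j|>1\mid\mathcal F_j)\le1/16.$$
Let $A$ be the event that some $|b_j|$ exceeds $3$. At the first such index, $|b_j|\le3.5$. Splitting $A$ according to this index gives
$$\mathbb E[e^{|b|}\mathbf 1_A]\le C\Pr(A)\le C\Pr(|b|>2)\le C\big(\mathbb Eg^2+\Pr(|f|>1)\big).$$
Three cases cover all outcomes:

- If $|g|\le4$, then $\psi(g)\le Cg^2$.
- If $|g|>4$ and $|f|\le1$, then $A$ occurs and $\psi(g)\le e^{1+|b|}$.
- By Hölder's inequality, the event $|f|>1$ contributes at most $(\mathbb Ee^{2|b|})^{1/2}(\mathbb Ee^{4|f|})^{1/4}\Pr(|f|>1)^{1/4}\le Ce^{-L}$.

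This proves (13). Insert it into (12), and use (7) and $re^{-L}\le\tau$:
$$\mathbb E\langle w_0,d\rangle\le(1+C_1)\lambda\tau+C_1B^2\|w_0\|^2/\lambda.$$
With $\lambda=\max(8,2C_1)B^2$, (11) yields $\|w_0\|^2\le C\delta$.

**Step 4: Removing $M$.** By (10), $My-y'=w+R-\mathbb E[R\mid\mathcal F]$. Step 3 and (9) thus prove claim 3 with $My$ in place of $y$.

Project its second term onto $V'$. Independence gives $\|\Pi_{V'}y'\|^2=B^2\dim V'$, whereas $\|\Pi_{V'}\mathbb E[My\mid X']\|^2\le\dim V'$. Therefore $(B-1)^2\dim V'\le C\delta$. Finally,
$$\|y-My\|^2\le\|\Pi_{V+V'}y\|^2\le\dim V+\dim V'\le C\delta,$$
which gives claim 3 for $y$. ∎

A function of $X'$ is *additive* if it is a sum of functions of single coordinates. We will use that every probability vector $x$ satisfies
$$|x|^2\le\max_cx_c,\qquad1-x_c\le|x-\mathbf e_c|\le\sqrt2\,(1-x_c).\tag{14}$$

**Lemma 3.** *Let $F$ be a function of independent variables $X'_1,\dots,X'_r$ whose values are probability vectors, and suppose $|\mathbb EF|^2\le0.9$. Let $\nu=1-\|F\|^2$, and let $\eta$ be the $L^2$ distance from $F$ to the additive functions. Then, for some $j$,*
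$$\|F-\mathbb E[F\mid X_j']\|\le C(\nu+\eta).$$

It is essential below that the bound is linear in $\nu$.

*Proof.* We may assume that $\nu+\eta$ is below a small absolute constant. Split the variables into two groups $a$ and $b$, and write
$$F(a,b)=G(a)+Y(b)+R(a,b),\qquad G=\mathbb E[F\mid a],\quad Y=\mathbb E[F\mid b]-\mathbb EF.$$
The terms are orthogonal and $\|R\|\le\eta$. Name the groups so that $\|Y\|\le\|G-\mathbb EF\|$. We show that $\|Y\|\le C(\nu+\eta)$.

We begin with a weaker estimate. Take independent copies $a',b'$. At each of the four points $(a,b),(a',b),(a,b'),(a',b')$, round $G+Y$ to a nearest basis vector. Let $\rho$ be the sum of the four rounding distances. By (14), $\|\rho\|\le4(\sqrt{2\nu}+\eta)$.

If $\rho<1$, the alternating sum of the four basis vectors is an integer vector of length below $1$, so it vanishes. The vector at $(a,b)$ then equals that at $(a',b)$ or that at $(a,b')$. Hence $|G(a)-G(a')|\le\rho$ or $|Y(b)-Y(b')|\le\rho$. Both differences are always at most $\sqrt2$, so their product is at most $2\rho$, whether or not $\rho<1$. By independence,
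$$\|Y\|^2\le\|Y\|\,\|G-\mathbb EF\|\le4(\sqrt{2\nu}+\eta).\tag{15}$$

To sharpen this, let $c(a)$ index a largest entry of $G(a)$, and put $t(a)=1-G_{c(a)}(a)$. By (14),
$$\bar t:=\mathbb Et\le1-\|G\|^2\le\nu+\|Y\|^2+\eta^2.$$
If $c(a)=c(a')$, then $\langle G(a),G(a')\rangle\ge1-t(a)-t(a')$. Thus $\Pr(c(a)=c(a'))\le0.9+2\bar t\le0.95$, using (15) and the smallness of $\nu+\eta$.

Suppose instead that $c=c(a)\ne c(a')$. From $F_c(a',b)\ge0$ we get $-Y_c(b)\le t(a')+|R(a',b)|$. Consequently,
$$1-F_c(a,b)\le h:=t(a)+t(a')+|R(a,b)|+|R(a',b)|.$$
By (14),
$$|Y(b)|\le|F(a,b)-\mathbf e_c|+|G(a)-\mathbf e_c|+|R(a,b)|\le3h.$$
Average over $a,a'$ and take the $L^2$ norm in $b$. This gives $\|Y\|\le120(\nu+\|Y\|^2+\eta^2+\eta)$. By (15) we may assume $\|Y\|\le1/240$, and so $\|Y\|\le\theta:=480(\nu+\eta)$.

Put $f_j=\mathbb E[F\mid X'_j]-\mathbb EF$. We have shown that every split has a side on which $\sum\|f_j\|^2\le\theta^2$. Let $j$ be the first index with $\sum_{i\le j}\|f_i\|^2>\theta^2$, or $j=1$ if there is none. The sums over $i<j$ and over $i>j$ are then each at most $\theta^2$. Hence $\|F-\mathbb E[F\mid X'_j]\|^2\le2\theta^2+\eta^2$. ∎

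We can now prove the main result, which we restate.

**Theorem 1.** *There are absolute constants $K,C$ such that $\mathcal E\le C(\epsilon+\kappa^2\omega(\tau))$ whenever $W$ satisfies (1).*

*Proof.* We assume $K\ge144$ and fix it at the end. No constant $C$ below depends on $K$. From now on, $\delta=\epsilon+\kappa^2\omega(\tau)$.

**Step 1: Consequences of task diversity.** Fix $\theta$. The largest and smallest entries in the blocks of $W^\top\theta$ occupy at most $2m$ positions. By (1), their squares sum to at most $\kappa^2|\theta|^2$. The squared ranges of the blocks therefore sum to at most $2\kappa^2|\theta|^2$. By Hoeffding's lemma, $y=W(\mathbf z-\mathbb E\mathbf z)/\kappa$ is subgaussian. The case $W=I$ shows that $\mathbf z-\mathbb E\mathbf z$ is subgaussian too.

Next, sort the entries of any $x\in\mathbb R^l$ by decreasing absolute value, and cut $x$ into consecutive pieces $x_0,x_1,\dots$ of $s=\lfloor K\kappa^2m\rfloor$ entries. Then $\sum_{t\ge1}|x_t|\le|x|_1/\sqrt s$ and $|x_0|\le|Wx|+\kappa\sum_{t\ge1}|x_t|$. It follows that
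$$|x|\le|Wx|+\frac{3}{\sqrt{Km}}\,|x|_1.\tag{16}$$

Apply Lemma 2 to $y$, whose readout error is $\epsilon/\kappa^2$. Put $F=F(X')=\mathbb E[\mathbf z\mid X']$ and $\bar{\mathbf z}=\mathbb E[F\mid\mathcal F]$. The additive function $y''=\kappa y'+W\mathbb E\mathbf z$ satisfies $\|W\mathbf z-\mathbb E[y''\mid\mathcal F]\|^2\le C\delta$ and
$$\|WF-y''\|^2\le C\delta.\tag{17}$$
Conditioning on $\mathcal F$ in (17) gives $\|W(\mathbf z-\bar{\mathbf z})\|^2\le C\delta$.

The blocks of $\bar{\mathbf z}$ are probability vectors, so
$$|\mathbf z^{(i)}-\bar{\mathbf z}^{(i)}|_1=2\big(1-\langle\mathbf z^{(i)},\bar{\mathbf z}^{(i)}\rangle\big)\le2|\mathbf z^{(i)}-\bar{\mathbf z}^{(i)}|.$$
Thus $|\mathbf z-\bar{\mathbf z}|_1\le2\sqrt m\,|\mathbf z-\bar{\mathbf z}|$, and (16) gives $|\mathbf z-\bar{\mathbf z}|\le2|W(\mathbf z-\bar{\mathbf z})|$. Also, $\mathbb E\langle\mathbf z^{(i)},\bar{\mathbf z}^{(i)}\rangle=\mathbb E\langle\mathbf z^{(i)},F^{(i)}\rangle=\|F^{(i)}\|^2$. So the numbers $\nu_i=1-\|F^{(i)}\|^2$ satisfy
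$$\sum_i\nu_i^2\le\|\mathbf z-\bar{\mathbf z}\|^2\le C\delta.\tag{18}$$

**Step 2: One head per factor.** Let $\eta_i$ be the distance from $F^{(i)}$ to the additive functions, and put $\eta^2=\sum_i\eta_i^2$. Lemma 3 applies because $|\mathbb E\mathbf z^{(i)}|^2\le0.9$. It gives heads $j(i)$ such that, with
$$g_i(a)=\mathbb E[\mathbf z^{(i)}\mid X'_{j(i)}=a],\qquad\gamma_i=\|F^{(i)}-g_i(X'_{j(i)})\|,$$
we have $\sum_i\gamma_i^2\le C(\delta+\eta^2)$.

Call $i$ good if $\nu_i+\gamma_i^2\le1/20$. Every other factor has $\nu_i^2+\gamma_i^2\ge c$, so there are at most $C(\delta+\eta^2)$ of them. For good $i$,
$$\|g_i(X'_{j(i)})-\mathbb E\mathbf z^{(i)}\|^2=1-\nu_i-\gamma_i^2-|\mathbb E\mathbf z^{(i)}|^2\ge1/20.$$
By (5), $\|\mathbb E[\mathbf z\mid X'_j]-\mathbb E\mathbf z\|^2\le2\log k_j$. So at most $40\log k_j$ good factors are assigned to head $j$.

We now return from $X'$ to $X$. Put $\Gamma_i=\|\mathbf z^{(i)}-g_i(X_{j(i)})\|$. Since $g_i$ takes values in the simplex, $|\mathbb E[g_i(X'_{j(i)})\mid\mathcal F]-g_i(X_{j(i)})|\le\sqrt2\,\alpha_{j(i)}$. Therefore
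$$\Gamma_i\le\|\mathbf z^{(i)}-\bar{\mathbf z}^{(i)}\|+\gamma_i+\sqrt2\,\|\alpha_{j(i)}\|.$$
If $\tau=0$, all $\alpha_j$ vanish. Otherwise, $\log k_j\le L+k_je^{-L}$ and $\alpha_j\le1$ give $\sum_j\|\alpha_j\|^2\log k_j\le4\tau L+\tau$. Sum the squared bounds over the good factors, and use $\Gamma_i^2\le2$ for the others:
$$\sum_i\Gamma_i^2\le C(\delta+\eta^2).\tag{19}$$

**Step 3: $F$ is nearly additive.** This does not follow from (17) alone, because $W$ may have a kernel. Put $t_i=1-\max_cF^{(i)}_c$. By (14), $t_i$ is at most the distance from $F^{(i)}$ to the nearest basis vector. As $X'_{j(i)}$ and $X_{j(i)}$ have the same law, $\|t_i\|\le\gamma_i+\Gamma_i$. Hence $\sum_i\|t_i\|^2\le C(\delta+\eta^2)$.

Let $X''$ be an independent copy of $X'$. Exchange their $j$-th coordinates with probability $1/2$, independently for each $j$, and call the results $Y'$ and $Y''$. Put
$$D=F(X')+F(X'')-F(Y')-F(Y'').$$
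Additive functions cancel in this expression, so $\|WD\|\le C\sqrt\delta$ by (17).

Let $F=\sum_SF_S$ be the orthogonal Hoeffding decomposition over sets $S$ of coordinates. The pairs $(X',X'')$ and $(Y',Y'')$ are independent pairs. In each of the four mixed pairs, every coordinate is shared with probability $1/2$ and is otherwise independent. Thus
$$\|D\|^2=\sum_{S\ne\emptyset}\big(4-8\cdot2^{-|S|}\big)\|F_S\|^2\ge2\eta^2.$$

In block $i$, mark a largest entry of each of the four terms of $D$. On the marked positions, $D^{(i)}$ has $\ell_1$ norm at most $2|D^{(i)}|$. On the other positions, its $\ell_1$ norm is at most the sum of the four values of $t_i$. By Cauchy–Schwarz,
$$\big\||D|_1\big\|\le2\sqrt m\,\|D\|+4\sqrt m\,\Big(\sum_i\|t_i\|^2\Big)^{1/2}.$$
Inserting this into (16) and using $K\ge144$ gives
$$\sqrt2\,\eta\le\|D\|\le C\sqrt\delta+C\eta/\sqrt K.$$
Fix $K$ so large that the last term is at most $\eta$. Then $\eta^2\le C\delta$.

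**Step 4: Rounding.** Predict $Z_i$ by a basis vector nearest to $g_i(X_{j(i)})$. A wrong prediction requires $|\mathbf z^{(i)}-g_i(X_{j(i)})|\ge1/\sqrt2$, so it has probability at most $2\Gamma_i^2$. The prediction depends only on $\hat Z_{j(i)}$ and independent noise. Fixing the best value of the noise for each $i$, we conclude from (19) that $\mathcal E\le2\sum_i\Gamma_i^2\le C\delta$. ∎

### A.3 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Let $\tilde{\mathbf z}\in\mathcal Z$ minimize $|W\tilde{\mathbf z}-W_{\rm out}\hat{\mathbf z}|$, chosen as a function of $\hat{\mathbf z}$. By (1), $\mathbb E|\mathbf z-\tilde{\mathbf z}|^2\le4\epsilon$. So the set of positions where $\mathbf z$ and $\tilde{\mathbf z}$ differ has expected size at most $4\epsilon$. By (4) with $\Lambda=\log(e+l/\epsilon)$, its entropy is at most $5\epsilon\Lambda$; for $\epsilon=0$ the set is empty. This set and $\hat{\mathbf z}$ determine $\mathbf z$. Hence $H(\hat{\mathbf z})\ge\sum_i\log l_i-5\epsilon\Lambda$. Since $H(\hat Z_j)\le\log k_j$ and $\omega$ is increasing, the first claim follows.

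In the matched case $l'=l$, so $\mathcal E\le C\kappa^2\epsilon\Lambda^2$. Let $\mathcal E_i$ be the $i$-th term of $\mathcal E$. A head with $q$ neurons predicts two factors simultaneously with probability at most $1/q\le1/2$. So the factors with $\mathcal E_i<1/4$ use distinct heads.

For such a factor, the optimal $\phi$ omits at most $q\mathcal E_i$ categories. Hence at most $q\mathcal E_i$ categories have several preimages. A bijection that agrees with $\phi$ on all unique preimages therefore has error at most $2\mathcal E_i$. Match the remaining factors and heads arbitrarily; each has error at most $1\le4\mathcal E_i$. The expected number of wrong heads is at most $4\mathcal E$. ∎

*Proof of Corollary 2.* For each bottleneck shape and each set $\mathcal S$ of pairs $(\mathbf z,\hat{\mathbf z})$, consider the linear space
$$\mathcal L_{\mathcal S}=\{w\in\mathbb R^l:\text{ some $v$ satisfies }w^\top\mathbf z=v^\top\hat{\mathbf z}\text{ on }\mathcal S\}.$$
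There are countably many such spaces. Let $\mathcal N$ be the union of the proper ones.

Now take $\mathcal S$ to be the support of $(\mathbf z,\hat{\mathbf z})$. Since $\epsilon=0$, the space $\mathcal L_{\mathcal S}$ contains every row of $W$. Under either hypothesis it equals $\mathbb R^l$. Thus $\mathbf z$ is a linear function of $\hat{\mathbf z}$, and Theorem 1 with $W=I$ gives $\mathcal E\le C\omega(\tau)$.

If the widths are a rearrangement of the $l_i$, there are exactly $|\mathcal Z|$ possible codewords. So $\mathcal S$ is the graph of a bijection. Give it the uniform distribution. Then $\tau=0$, and hence $\mathcal E=0$. Assign each factor to a head that determines it, and let $I_j$ be the set assigned to head $j$. Then $k_j\ge\prod_{i\in I_j}l_i$, and multiplying over $j$ forces equality throughout. As $k_j\ge2$, none of the $m$ sets $I_j$ is empty. Each head thus holds exactly one factor, and it does so bijectively. ∎

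### A.4 Details to Section 5.3

**Random tasks.** For an $n\times l$ matrix $A$ and $1\le s\le l$, consider the property
$$\tfrac12|x|^2\le|Ax|^2/n\le\tfrac32|x|^2\quad\text{for all $x$ with at most $s$ nonzero entries.}$$
We use two known results.

- For independent standard Gaussian entries, it holds with probability at least $1-2e^{-cn}$ if $n\ge Cs\log(el/s)$ [18].
- For independent centered entries of variance one and bounded subexponential norm, it holds with probability at least $1-Ce^{-c\sqrt s}$ if $n\ge C(s\log^2(el/s)+\log^2l)$ [19, Theorem 3.3 and Lemma 3.5].

Take $s=\min(l,\lceil4Km\rceil)$. The property makes $\sqrt{2/n}\,A$ $2$-conditioned. For $l=mq$, the two requirements follow from $n\ge Cm\log q$ and $n\ge Cm\log^2q$, respectively.

The task weights in [1] are log-ratios of independent uniform Dirichlet vectors. Writing these vectors as normalized exponential variables shows that the weights are independent standard logistic variables, plus one constant per task and block. These constants and the class priors only add a bias, which the readout absorbs. After normalizing the variance, the second result applies to the logistic part.

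**Proof of Proposition 1.** The vector $y=W(\mathbf z-\mathbb E\mathbf z)$ has $\|y\|^2\le4m$. Round it to the grid of spacing $t\sqrt{m/n}$, and let $N\in\mathbb Z^n$ be the grid coordinates. Use a single head with one neuron for each value of $N$. Then $\tau=0$, and reading out the grid point plus $W\mathbb E\mathbf z$ gives $\epsilon\le t^2m/4$.

Rounding at most doubles absolute values, so $\mathbb E|N|^2\le16n/t^2$. Comparison with the distribution on $\mathbb Z^n$ proportional to $e^{-|a|^2}$ gives
$$H(N)\le\mathbb E|N|^2+n\le17n/t^2<\tfrac16m\log q.$$
Suppose that $\mathcal E\le m/4$. Independence of the factors, Fano's inequality and concavity give
$$H(N)\ge\sum_iI(Z_i;N)\ge m\Big(\log q-h_2(\tfrac14)-\tfrac14\log(q-1)\Big)\ge\tfrac16m\log q,$$
where $h_2$ is the binary entropy in nats. This is a contradiction. ∎
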